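# Rank, staircasing and random spanning forests for total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the flat zones of a total variation denoised image are distributed when the datum is drawn uniformly among all the data whose solution lies in a prescribed range.

For the anisotropic total variation on any finite graph, with grey levels in $[0,1]$, these data form a convex body. We prove that the flat zones are then distributed exactly as the trees of the Kirchhoff random forest. Under this law, on a large two-dimensional grid and for a large regularization parameter $\lambda$, the proportion of non-flat pixels is of order $\lambda^{-3/8}$, while the relative deficiency of the rank is of order $(\log\lambda)/\lambda$. In dimension $d$, the limiting proportion of jumps vanishes as $\lambda\to\infty$ if and only if $d\le4$.

We then treat the two-dimensional total variation built on an arbitrary norm, including the Euclidean one, when the range is a Euclidean ball. For $\lambda$ bounded away from $0$, a positive proportion of the pixels is exactly flat, except with exponentially small probability. Both data laws depend on $\lambda$, and neither is a white noise.

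*Key words:* total variation, staircasing, rank, zonotopes, random spanning forests, loop-erased random walk

## 1 Introduction

We consider the denoising problem

$$(P_\lambda):\qquad \text{Minimize }\ \tfrac12\|w-y\|^2+\lambda E(w),$$

where $y\in\mathbb R^n$, $\lambda>0$ and $E$ is a discrete total variation [1]. Its solution is denoted by $u(y)$. In most of the paper,

$$E(u)=\sum_{i\in\mathcal I}|\langle a_i,u\rangle| \tag{1}$$

for a finite family $(a_i)_{i\in\mathcal I}$ of vectors, which we call *rows*. This covers the anisotropic total variation and the two-dimensional total variation built on any polygonal norm.

For such energies, Malgouyres [2] studies the *rank* of $u$, which can be written

$$\mathrm{rk}(u)=\dim\big(\mathrm{Span}\ \partial E(u)\big).$$

When the datum is uniform in a convex set and $E$ is constrained to be small, solutions of large rank are likely. He compares the rank of an $N\times N$ image with its staircasing, measured by the size of

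$$I_2(u)=\{x,\ \nabla_xu=(0,0)\},$$

and finds the link too loose to conclude that staircasing is likely in dimension 2. The obstacle is real. For the anisotropic total variation, the image $u_{i,j}=i$ has rank $N^2-N+1$ and only $N$ flat pixels.

This suggests the following question. Fix a range $\mathcal C\subset\mathbb R^n$ of admissible solutions, and draw the datum $Y$ uniformly in

$$\mathcal A(\mathcal C)=\{y\in\mathbb R^n,\ u(y)\in\mathcal C\}.$$

*What is the law of the flat zones of $u(Y)$, and how much staircasing typically comes with a large rank?*

Earlier results are of a different nature. Nikolova [3,4] shows that flat zones persist on open sets of data. In the continuous setting, flat zones appear at extrema [5], and they are stable under small noise away from an extended support [6]. The expected number of flat zones gives the degrees of freedom under Gaussian noise [7]. Recent works describe pixelwise errors and level sets in dimension 2 [8], and give min-max formulas for the solution on graphs [9]. We know of no earlier description of the law of the flat zones in dimension two or more.

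The paper is organized as follows:

- In Section 2, we compute the image of the Lebesgue measure under $y\mapsto u(y)$.
- In Section 3, $E$ is the anisotropic total variation of a graph and $\mathcal C=[0,1]^n$. The flat zones are the trees of the Kirchhoff forest, and their grey levels are independent and uniform (Theorem 1). On large grids, the proportion of jumps is the proportion of the steps of a killed random walk which survive loop erasure (Theorem 2). It is of order $\lambda^{-3/8}$ in dimension 2, and stays bounded away from zero in dimensions $d\ge5$ (Theorem 3).
- In Section 4, $E$ is the two-dimensional total variation built on any norm and $\mathcal C$ is the ball of radius $N$. For polygonal norms, conditionally on any rank of order $N^2$, the size of $I_2$ is of order $N^2$ with overwhelming probability (Theorem 4). For every norm and $\lambda$ bounded away from $0$, the same holds without conditioning (Theorem 5).

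Both sets $\mathcal A(\mathcal C)$ are convex, as in [2]. However, they depend on $\lambda$, and we work with the penalized problem rather than with a constraint on $E$. We make no claim about Gaussian white noise. Corollary 1 shows what remains of the forest law for independent uniform pixels.

Sections 3 and 4 rely on Section 2 but not on each other.

## 2 A change of variables

Let $E$ be given by (1), and let $Z=\partial E(0)=\sum_i[-a_i,a_i]$. Recall that $u(y)=u$ if and only if $y\in u+\lambda\partial E(u)$, and that $y-u(y)$ is the projection of $y$ onto $\lambda Z$.

For $S\subset\mathcal I$, let $\mathrm{vol}(S)$ be the square root of the Gram determinant of $(a_i)_{i\in S}$, with $\mathrm{vol}(\emptyset)=1$. It is positive exactly when these rows are independent. Let $S^\perp$ be their orthogonal complement, equipped with its Lebesgue measure. The next proposition is a form of the local Steiner formula for zonotopes (see [10,11]).

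**Proposition 1** *For every Borel function $f\ge0$,*

$$\int_{\mathbb R^n}f(u(y))\,dy=\sum_{S\text{ independent}}(2\lambda)^{\#S}\,\mathrm{vol}(S)\int_{S^\perp}f .$$

*Proof.* Partition $\mathbb R^n$ into the cells $\sigma$ on which the sign of every $\langle a_i,u\rangle$ is constant. Let $\mathcal I_\sigma$ be the set of rows which vanish on $\sigma$. The cell $\sigma$ is open in $\mathcal I_\sigma^\perp$. On it, $\partial E(u)$ is a fixed translate of the zonotope $Z_\sigma=\sum_{i\in\mathcal I_\sigma}[-a_i,a_i]$, which spans the orthogonal complement of $\mathcal I_\sigma^\perp$.

The data whose solution is in $\sigma$ therefore form a translate of the orthogonal product $\sigma\times\lambda Z_\sigma$. They contribute $\int_\sigma f$ times the volume of $\lambda Z_\sigma$ in its span. By Shephard's formula [10], this volume is the sum of $(2\lambda)^{\#S}\mathrm{vol}(S)$ over the bases $S$ of $\mathcal I_\sigma$.

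Finally, for a fixed independent $S$, the cells such that $S$ is a basis of $\mathcal I_\sigma$ partition $S^\perp$ up to a null set. □

So, when $\mathcal C$ is a convex body and $Y$ is uniform in $\mathcal A(\mathcal C)$, we can generate $u(Y)$ in two steps. First draw an independent set $S$ with

$$\mathbb P(S)\ \propto\ (2\lambda)^{\#S}\,\mathrm{vol}(S)\,|\mathcal C\cap S^\perp| , \tag{2}$$

where $|\cdot|$ is the Lebesgue measure of $S^\perp$. Then draw $u$ uniformly in $\mathcal C\cap S^\perp$.

Almost surely, $\partial E(u)$ has dimension $\#S$. Its affine hull misses $0$ unless $E(u)=0$. Hence

$$\mathrm{rk}(u)=\min(\#S+1,\ \dim Z). \tag{3}$$

## 3 The anisotropic total variation

In this section, $(V,\mathcal E)$ is a finite graph with $n$ vertices and

$$E(u)=TV(u)=\sum_{xx'\in\mathcal E}|u_x-u_{x'}| .$$

We write $\nabla$ for the incidence matrix and $\Delta=\nabla^T\nabla$ for the Laplacian. A *jump* of $u$ is an edge whose endpoints have different values. The *flat zones* are the connected components left when the jumps are removed.

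A *rooted forest* is an acyclic set of edges, together with one marked vertex in each of its trees; isolated vertices count as trees. The *Kirchhoff forest* with parameter $q>0$ gives each rooted forest a probability proportional to $q^{\#\text{roots}}$. It is studied in [12,13], and is used in [14] to compute the solution of *quadratic* regularization problems. We need three classical facts (see [12,15]).

- *Matrix-forest theorem.* The sum of the weights $q^{\#\text{roots}}$ is $\det(q+\Delta)$. More generally, let $W\subset V$. The principal minor of $q+\Delta$ on $V\setminus W$ is the same sum over forests in which the vertices of $W$ are additional roots of weight one.
- *Wilson's algorithm* [16]. Let $\gamma_x$ be the path from $x$ to its root. It is distributed as the loop erasure of a simple random walk from $x$, killed at each vertex $v$ with probability $q/(q+\deg v)$.
- *Transfer current theorem* [17]. A set of edges is contained in the forest with probability equal to the corresponding principal minor of $\nabla(q+\Delta)^{-1}\nabla^T$.

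Throughout the section, $q=1/(2\lambda)$ and $\mathcal A=\mathcal A([0,1]^V)$.

### 3.1 Flat zones and spanning forests

The following maximum principle is a case of a known minimality property of $u(y)$ (see [18]). We include its short proof.

**Proposition 2** *We have $\mathcal A=[0,1]^V+\lambda Z$. In particular, $\mathcal A$ is a convex body.*

*Proof.* One inclusion follows from $y-u(y)\in\lambda Z$. Conversely, let $y=b+\lambda\psi'$ with $b\in[0,1]^V$ and $\psi'\in Z$. Write $u=u(y)$ and $y=u+\lambda\psi$, with $\psi\in\partial TV(u)$, and set $w=(u-1)_+$.

Along each edge, the increment of $w$ is zero or has the sign of the increment of $u$. So $\langle\psi,w\rangle=TV(w)\ge\langle\psi',w\rangle$, and

$$\|w\|^2\le\langle u-b,w\rangle=\lambda\langle\psi'-\psi,w\rangle\le0 .$$

Thus $u\le1$. The symmetry $y\mapsto1-y$ gives $u\ge0$. □

In the language of [19], $\mathcal A$ consists of the sums of an image with values in $[0,1]$ and a texture of $G$-norm at most $\lambda$.

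**Theorem 1** *The volume of $\mathcal A$ is $\det(I+2\lambda\Delta)$. If $Y$ is uniform in $\mathcal A$, then $u(Y)$ has the law of the following image: draw a Kirchhoff forest with parameter $q=1/(2\lambda)$, and give its trees independent grey levels, uniform in $[0,1]$.*

*In particular, the number of flat zones is distributed as a sum of independent Bernoulli variables with parameters $1/(1+2\lambda\mu)$, where $\mu$ runs over the $n$ eigenvalues of $\Delta$.*

*Proof.* The rows are the edges, and the independent sets $S$ are the forests. Let $C_1,\dots,C_k$ be the trees of $S$, so that $\#S=n-k$.

The Gram determinant of the edges of a tree is the product of the nonzero eigenvalues of its Laplacian, which equals its number of vertices. So $\mathrm{vol}(S)=\prod_i\sqrt{\#C_i}$.

The space $S^\perp$ consists of the images taking a constant value $t_i$ on each $C_i$. Its Lebesgue measure is $\prod_i\sqrt{\#C_i}\;dt_1\cdots dt_k$. The weight (2) is therefore

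$$(2\lambda)^{n-k}\prod_i\#C_i=(2\lambda)^n\,q^k\prod_i\#C_i ,$$

and the levels $t_i$ are independent and uniform given $S$. Since $\prod_i\#C_i$ counts the choices of roots, $S$ is the Kirchhoff forest. The total weight is $(2\lambda)^n\det(q+\Delta)$.

The levels are almost surely distinct, so the flat zones are the trees. As in [12], the generating function of their number is

$$\frac{\det(sq+\Delta)}{\det(q+\Delta)}=\prod_\mu\frac{s+2\lambda\mu}{1+2\lambda\mu}.\qquad\square$$

With (3), this gives the exact law of the rank. The forest is also present when the pixels of the datum are independent.

**Corollary 1** *Let the degrees be at most $D$, and let the entries of $Y$ be independent and uniform in $[0,M]$. Let $J\subset[D\lambda,M-D\lambda]$ be an interval of positive length $|J|$, and let $W=\{x,\ u(Y)_x\in J\}$.*

*Condition on $W$ and on the values of $u(Y)$ outside $W$. Then the flat zones in $W$ are distributed as the trees of the Kirchhoff forest of the graph induced on $W$, with parameter $|J|/(2\lambda)$. Their levels are independent and uniform in $J$.*

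*Proof.* Let $u$ have flat zones $C_i$ with distinct levels $t_i$. The set $u+\lambda\partial TV(u)$ is a product over the zones. Its factor on $C_i$ depends only on $C_i$, on $t_i$ and on the signs of the jumps leaving $C_i$.

As in Proposition 1, the joint density of the zones and levels is therefore $M^{-n}\prod_i\phi_i$. Here $\phi_i$ is $\sqrt{\#C_i}$ times the $(\#C_i-1)$-dimensional volume of the part of that factor which lies in $[0,M]^{C_i}$.

If $t_i\in J$, the whole factor lies in $[0,M]^{C_i}$, because $|y_x-u_x|\le D\lambda$. Then $\phi_i$ is $(2\lambda)^{\#C_i-1}$ times the number of rooted spanning trees of $C_i$.

If $t_i\notin J$, the sign of $t_i-t$ is the same for all $t\in J$. So $\phi_i$ does not depend on the values of $u$ in $W$. Integrating over the levels in $J$ gives one factor $|J|$ for each zone of $W$. □

### 3.2 Counting the jumps

Let $\mathcal J$ be the number of jumps of $u(Y)$, for $Y$ uniform in $\mathcal A$. The number of edges of a path $\eta$ is denoted by $|\eta|$.

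**Proposition 3** *On any finite graph, $\displaystyle\mathbb E\,\mathcal J=\frac q2\sum_{x\in V}\mathbb E|\gamma_x|$.*

*Proof.* Take a rooted forest, a vertex $x$, and an edge $vv'$ of $\gamma_x$, oriented towards the root. Delete this edge, and root the detached tree at $x$. We obtain a rooted forest, and an oriented edge $vv'$ joining two of its trees.

This map is a bijection. Its inverse recovers $x$ as the root of the tree of $v$, unmarks $x$ and restores the edge. The map multiplies the weight by $q$. Summing over both sides gives $q\sum_x\mathbb E|\gamma_x|=2\,\mathbb E\,\mathcal J$. □

We now take the grid $V=\{1,\dots,N\}^d$. Let $T$ be a random integer with $\mathbb P(T\ge R)=(2d/(2d+q))^R$ for $R=0,1,\dots$, so that $\mathbb ET=4d\lambda$. Let $\gamma$ be the loop erasure of the first $T$ steps of an independent simple random walk on $\mathbb Z^d$, started at $0$. We define

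$$\theta_d(\lambda)=\frac{\mathbb E|\gamma|}{\mathbb ET},\qquad \kappa_d(\lambda)=\frac1{\pi^d}\int_{[0,\pi]^d}\frac{dk}{1+4\lambda\sum_i(1-\cos k_i)} .$$

**Theorem 2** *Let $d\ge1$, $\lambda>0$ and $\varepsilon>0$, and let $Y$ be uniform in $\mathcal A$. There exists $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN^d}$,*

$$\Big|\frac{\mathcal J}{\#\mathcal E}-\theta_d(\lambda)\Big|\le\varepsilon\qquad\text{and}\qquad\Big|1-\frac{\mathrm{rk}(u(Y))}{N^d}-\kappa_d(\lambda)\Big|\le\varepsilon .$$

*Proof.* The eigenvalues of $\Delta$ are $\sum_i2(1-\cos(\pi j_i/N))$, for $0\le j_i<N$. The statement on the rank follows from (3), Theorem 1 and Hoeffding's inequality.

By Wilson's algorithm, $|\gamma_x|$ is stochastically smaller than $T$. Moreover, $\gamma_x-x$ converges in law to $\gamma$ as $x$ moves away from the boundary. Since $\#\mathcal E\sim dN^d$, Proposition 3 gives $\mathbb E\mathcal J/\#\mathcal E\to\theta_d(\lambda)$.

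It remains to prove concentration. Join every root to one extra vertex. The forest becomes a weighted random spanning tree with $n$ edges. By [20, Theorem 3.1], any function $f$ of its edge set which is $L$-Lipschitz for the Hamming distance satisfies

$$\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-s^2/(8nL^2)} .$$

Fix an integer $R$. Let $\mathcal J^+$ count the edges whose endpoints are not joined by a forest path of length at most $2R$. Let $\mathcal J^-$ count the edges whose endpoints are joined to roots by two vertex-disjoint forest paths of length at most $R$. Then $\mathcal J^-\le\mathcal J\le\mathcal J^+$.

Both counts are sums of local terms, so they are Lipschitz with a constant depending only on $d$ and $R$. An edge counted in $\mathcal J^+$ but not in $\mathcal J^-$ has an endpoint $x$ with $|\gamma_x|>R$. Hence $\mathbb E(\mathcal J^+-\mathcal J^-)\le2\,\#\mathcal E\;\mathbb P(T>R)$. We conclude by taking $R$ large. □

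The exceptional set has exponentially small relative volume. So the same limits hold in probability for any data law whose density with respect to the uniform law on $\mathcal A$ is at most $e^{o(N^d)}$.

### 3.3 Rank and staircasing for large $\lambda$

We now estimate $\theta_d$. From here on, $\nabla$ and $\Delta$ refer to $\mathbb Z^d$, and we set

$$G=(q+\Delta)^{-1},\qquad K_q=\nabla G\nabla^T,\qquad \xi=q^{-1/2}=\sqrt{2\lambda}.$$

In the Fourier domain, one sees that $K_q$ increases, as $q$ decreases to $0$, to the orthogonal projection $K_0$ onto the closed range of $\nabla$. For a self-avoiding path $\eta$, let $G_\eta$ be the restriction of $G$ to its vertices, and $(K_q)_\eta$ the restriction of $K_q$ to its edges.

Let $\mathcal U$ be the uniform spanning forest of $\mathbb Z^d$. We use the following known results.

**(U1)** [15,17,21] We have $\mathbb P(\eta\subset\mathcal U)=\det(K_0)_\eta$, and $\mathcal U$ is almost surely connected if and only if $d\le4$. For $d=2,3$, each vertex $x$ starts a unique infinite self-avoiding path in $\mathcal U$, its *ray*, which is an infinite loop-erased walk. We write $M_s(x)$ for the number of steps this ray takes to leave the closed Euclidean ball of centre $x$ and radius $s$.

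**(U2)** For $d=2$, $s\ge1$ and $\varepsilon>0$,

$$\mathbb E\,M_s(x)^2\le Cs^{5/2},\qquad \mathbb P\big(M_s(x)\le\varepsilon s^{5/4}\big)\le C\exp(-c\,\varepsilon^{-1/2}).$$

These follow from the tail bounds of [22, Theorem 2.2] and from $\mathbb EM_s\asymp s^{5/4}$. The exponent is due to Kenyon [23], and the bounds up to constants rest on Lawler [24]; see [25, (1.1) and Section 2].

**(U3)** [26, Section 8] For $d=3$, there is $\beta\in(1,5/3]$ with the following property. For every $\varepsilon>0$, the probability that $M_s(x)\notin[s^{\beta-\varepsilon},s^{\beta+\varepsilon}]$ decays faster than any power of $s$.

These estimates concern walks which are never killed. The next proposition transfers them to $\gamma$.

**Proposition 4** *Let $\eta$ be a self-avoiding path starting at $0$, and let $\nu$ be a probability measure on its vertices. Then*

$$\mathbb P(\gamma=\eta)\le q\,\langle\nu,G\nu\rangle\ \mathbb P(\eta\subset\mathcal U).$$

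*Proof.* In a finite graph, consider the rooted forests in which the path from $0$ to its root is $\eta$. Their total weight is $q$ times the principal minor of $q+\Delta$ on the complement of $\eta$. Divide by $\det(q+\Delta)$, use Jacobi's identity for complementary minors, and let the box grow. We obtain $\mathbb P(\gamma=\eta)=q\det G_\eta$.

This is a Gram determinant for the scalar product $\langle\cdot,G\cdot\rangle$. It is unchanged if we replace the vectors $\delta_{\eta_0},\delta_{\eta_1},\dots$ by $\delta_{\eta_0}$ and the successive differences $\delta_{\eta_j}-\delta_{\eta_{j-1}}$.

The Gram determinant of the differences is $\det(K_q)_\eta$. The squared distance from $\delta_{\eta_0}$ to their span is at most $\langle\nu,G\nu\rangle$, since $\nu-\delta_{\eta_0}$ lies in that span. Thus

$$\det G_\eta\le\langle\nu,G\nu\rangle\det(K_q)_\eta .$$

We conclude with $0\le K_q\le K_0$ and (U1). □

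**Theorem 3** *The function $\theta_d$ is nonincreasing, and $\kappa_d(\lambda)\to0$ as $\lambda\to\infty$, for every $d$. Moreover:*

1. *$\theta_1(\lambda)=\kappa_1(\lambda)=(1+8\lambda)^{-1/2}$.*
2. *There are $c,C>0$ such that $c\lambda^{-3/8}\le\theta_2(\lambda)\le C\lambda^{-3/8}$ for all $\lambda\ge1$. On the other hand, $\kappa_2(\lambda)\sim\dfrac{\log\lambda}{8\pi\lambda}$ as $\lambda\to\infty$.*
3. *$\theta_3(\lambda)=\lambda^{-(2-\beta)/2+o(1)}$ as $\lambda\to\infty$.*
4. *$\theta_d(\lambda)\to0$ as $\lambda\to\infty$ if and only if $d\le4$.*

*Proof.* The statements on $\kappa_d$ follow from its integral expression. For $d=1$, there is one more zone than there are jumps, which gives the first item.

*Monotonicity and the fourth item.* An edge is not a jump exactly when one of the self-avoiding paths between its endpoints lies in the forest. These events are disjoint. The paths longer than $2R$ contribute at most $2\,\mathbb P(T>R)$, uniformly in $N$. So the transfer current theorem gives, as $N\to\infty$,

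$$1-\theta_d(\lambda)=\sum_{\eta:\,0\to e_1}\det(K_q)_\eta .$$

As $\lambda\to\infty$, each term increases to $\mathbb P(\eta\subset\mathcal U)$. The sum increases to the probability that $0$ and $e_1$ are connected in $\mathcal U$. By symmetry, this probability is one if and only if $\mathcal U$ is almost surely connected, that is, if and only if $d\le4$.

*Two preliminary bounds.* For $d=2,3$, let $U_x$ be the path from $0$ to $x$ in $\mathcal U$. It is the union of initial segments of the rays of $0$ and $x$, which end at a common vertex. If $U_x$ has diameter $L>0$, both segments have diameter at most $L$, and one has diameter at least $L/2$. Therefore

$$\min\big(M_{L/5}(0),M_{L/5}(x)\big)\le|U_x|\le M_L(0)+M_L(x). \tag{4}$$

Write $\rho(\eta)=\max_{v\in\eta}\|v\|_\infty$. For $\xi\ge1$ and every integer $k\ge1$, Doob's inequality for the underlying walk gives

$$\mathbb P(\rho(\gamma)\ge r)\le C_k\,(\xi/r)^{2k}. \tag{5}$$

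*The second item.* We must show that $\mathbb E|\gamma|\asymp\xi^{5/4}$. The heat kernel of $\mathbb Z^2$ satisfies

$$p_t(x)\le C\min\big(t^{-1},(1+\|x\|)^{-2}\big)\le Ct^{-3/4}(1+\|x\|)^{-1/2}.$$

Integrating against $e^{-qt}$ gives $G(0,x)\le C\,\xi^{1/2}(1+\|x\|)^{-1/2}$.

Let $r$ be a power of two. If $\rho(\eta)\ge r$, then $\eta$ contains points $x_1,\dots,x_r$ with $\|x_i-x_j\|\ge|i-j|$. The uniform measure $\nu$ on these points satisfies $\langle\nu,G\nu\rangle\le C(\xi/r)^{1/2}$.

Let $B_r$ be the set of paths with $r\le\rho<2r$. They have at most $16r^2$ possible endpoints. Summing Proposition 4 over $B_r$ gives, for every function $\Phi\ge0$ on paths,

$$\mathbb E\big[\Phi(\gamma);\gamma\in B_r\big]\le C\,(r/\xi)^{3/2}\,\sup_x\mathbb E\big[\Phi(U_x);U_x\in B_r\big]. \tag{6}$$

A path in $B_r$ has diameter between $r$ and $6r$.

For the upper bound, take $\Phi(\eta)=|\eta|^2$. By (4) and (U2), the supremum in (6) is at most $Cr^{5/2}$. The Cauchy–Schwarz inequality and (5) with $k=3$ give

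$$\mathbb E\big[|\gamma|;\gamma\in B_r\big]\le C\,\xi^{5/4}\,(r/\xi)^2\min\big(1,(\xi/r)^3\big).$$

Summing over the powers of two yields $\mathbb E|\gamma|\le C\xi^{5/4}$.

For the lower bound, note that $\mathbb P(\rho(\gamma)=0)=qG(0,0)\le C\xi^{-3/2}$. Together with (5), and (6) for $\Phi=1$, this provides a constant $A$ such that, for large $\xi$,

$$\mathbb P\big(\xi/A\le\rho(\gamma)\le A\xi\big)\ge1/2 .$$

This event meets a bounded number of the sets $B_r$, and all of them have $r\asymp\xi$. Apply (6) to each, with $\Phi$ the indicator of $\{|\eta|\le\varepsilon\xi^{5/4}\}$. By (4) and (U2), the total is at most $1/4$ for a small constant $\varepsilon$.

Hence $\mathbb E|\gamma|\ge\varepsilon\xi^{5/4}/4$ for large $\xi$. Bounded values of $\lambda$ are covered because $\theta_2$ is positive and monotone.

*The third item.* For $d=3$, we have $G(0,x)\le C/(1+\|x\|)$, uniformly in $q$. Proposition 4 with $\nu=\delta_0$ gives $\mathbb P(\gamma=\eta)\le Cq\,\mathbb P(\eta\subset\mathcal U)$.

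Fix a small $\varepsilon>0$. Sum this inequality over the $O(\xi^{3+3\varepsilon})$ possible endpoints, and use (4) and (U3). The event

$$\big\{\xi^{1-\varepsilon}\le\rho(\gamma)\le\xi^{1+\varepsilon}\ \text{ and }\ |\gamma|\notin[\xi^{\beta-4\varepsilon},\xi^{\beta+4\varepsilon}]\big\}$$

then has a probability which decays faster than any power of $\xi$. By (5), so does the event $\rho(\gamma)>\xi^{1+\varepsilon}$.

The endpoint of $\gamma$ has law $qG(0,\cdot)$, so $\mathbb P(\rho(\gamma)<\xi^{1-\varepsilon})\le C\xi^{-2\varepsilon}$. On the remaining event $\rho(\gamma)<\xi^{1-\varepsilon}$, the same argument with the upper bound in (4) shows that $|\gamma|>\xi^{\beta+4\varepsilon}$ has a probability decaying faster than any power of $\xi$. Since $\mathbb E|\gamma|^2\le\mathbb ET^2\le C\xi^4$, we obtain $\mathbb E|\gamma|=\xi^{\beta+o(1)}$. □

In dimension 2, a non-flat pixel carries one or two jumps, so $\mathcal J/2\le N^2-\#I_2\le\mathcal J$. Letting $N\to\infty$ first, Theorems 2 and 3 give, for large $\lambda$,

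$$1-\frac{\#I_2}{N^2}\asymp\lambda^{-3/8},\qquad 1-\frac{\mathrm{rk}}{N^2}\sim\frac{\log\lambda}{8\pi\lambda}.$$

Under our data law, a nearly full rank thus comes with nearly complete staircasing. Up to a logarithm, the two deficiencies are related by the exponent $3/8$.

In dimensions $d\ge5$, this fails even for typical data. The rank becomes nearly full, while a fixed positive proportion of the edges remain jumps.

## 4 The total variation built on an arbitrary norm

We now take $n=N^2$ and

$$E(u)=\sum_{x\in\{1,\dots,N\}^2}g(\nabla_xu),\qquad \nabla_xu=(u_{x+e_1}-u_x,\ u_{x+e_2}-u_x).$$

A difference which would leave the grid is set to zero. The function $g$ is a norm on $\mathbb R^2$, normalized so that

$$\|v\|\le g(v)\le\Gamma\|v\| \tag{7}$$

for some $\Gamma\ge1$. Polygonal norms give the energies of [2], and the Euclidean norm gives the usual isotropic total variation.

We prescribe a mean square grey level of at most one. Since $\|u(y)\|$ is the distance from $y$ to $\lambda\,\partial E(0)$, the corresponding data form the convex body

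$$\mathcal A'=\{y,\ \|u(y)\|\le N\}=\{w,\ \|w\|\le N\}+\lambda\,\partial E(0).$$

It is suggested in [2] that one should determine, at a given rank, how much of the probability is carried by solutions with a large set $I_2$. We do so for data uniform in $\mathcal A'$.

### 4.1 A local exchange of rows

Suppose first that $g$ is polygonal. A centrally symmetric polygon is a sum of segments, so $g(v)=\sum_j|\langle t_j,v\rangle|$ for finitely many $t_j\in\mathbb R^2$. The energy has the form (1), with rows $\nabla_x^Tt_j$, and $\dim Z=n-1$. By (7),

$$1\le\sum_j\|t_j\|\le g(e_1)+g(e_2)\le2\Gamma .$$

An independent set $S$ contains at most two rows from each pixel. We call $x$ *double* when $S$ contains two rows from $x$. In that case, $\nabla_xu=(0,0)$ for every $u\in S^\perp$.

For $z>0$, let $\mathbb Q_z$ be the law on independent sets which is proportional to $z^{\#S}\mathrm{vol}(S)$. We set

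$$\Lambda_x=\{x,\ x+e_1,\ x+e_2,\ x+e_1-e_2,\ x-e_1+e_2\}.$$

These are the pixels whose gradient involves $u_{x+e_1}$ or $u_{x+e_2}$.

**Proposition 5** *Let $\Lambda_x\subset\{1,\dots,N-1\}^2$. Under $\mathbb Q_z$, conditionally on the rows of $S$ from the pixels outside $\Lambda_x$, the pixel $x$ is double with probability at least $c_1\min(1,z)^2$. The constant $c_1>0$ depends only on $\Gamma$.*

*Proof.* Let $S_0$ be the given set of outside rows. A *pattern* $m\in\{0,1,2\}^{\Lambda_x}$ specifies a number of rows at each pixel of $\Lambda_x$, and $|m|$ denotes their total.

Let $H(m)$ be the largest volume spanned by $S_0$ and, at each $x'\in\Lambda_x$, by $m_{x'}$ vectors of the form $\nabla_{x'}^Ts$. Here the vectors $s\in\mathbb R^2$ are arbitrary unit vectors. Let $W(m)$ be the sum of $z^{|m|}\mathrm{vol}(S)$ over the extensions $S$ of $S_0$ with pattern $m$.

We first compare $W$ with $H$. Let $h$ be a seminorm on $\mathbb R^2$, with maximum $h^*$ on the unit circle, attained at $s^*$. Then $h\ge h^*|\langle\cdot,s^*\rangle|$, so (7) gives

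$$h^*\le\sum_jh(t_j)\le2\Gamma h^* .$$

The volume is a seminorm in each of the at most ten vectors $s$, and we apply these inequalities to each vector in turn. Summing over ordered tuples counts each set of rows at most $2^5$ times. Hence

$$2^{-5}z^{|m|}H(m)\le W(m)\le(2\Gamma)^{10}z^{|m|}H(m). \tag{8}$$

Next, suppose that $m_x<2$ and $H(m)>0$. We claim that some pattern $m'$ satisfies

$$m'_x=m_x+1,\qquad |m'|-|m|\in\{0,1\},\qquad H(m')\ge H(m)/15 . \tag{9}$$

Let $F$ be a family of vectors, containing $S_0$, which attains $H(m)$. Choose a unit vector $s\in\mathbb R^2$, orthogonal to the one used at $x$ if $m_x=1$. Set $a=\nabla_x^Ts$ and write

$$a=\sum_{b\in F}c_b\,b+a^\perp,\qquad a^\perp\perp F .$$

Adding $a$ to $F$ multiplies the volume by $\|a^\perp\|$. Replacing $b$ by $a$ multiplies it by at least $|c_b|$.

Consider the image $w=s_1\delta_{x+e_1}+s_2\delta_{x+e_2}$. It has norm one and $\nabla_xw=s$, so $\langle a,w\rangle=1$. It is orthogonal to $S_0$, and to the vector of $F$ at $x$ if there is one. There remain at most eight vectors $b\in F$, each of norm at most $\sqrt3$. Summing over those, we get

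$$1\le\|a^\perp\|+\sqrt3\sum_b|c_b| .$$

As $1+8\sqrt3<15$, either $\|a^\perp\|\ge1/15$ or one of these $|c_b|$ is at least $1/15$. This proves (9).

Start from a pattern maximizing $z^{|m|}H(m)$, and apply (9) at most twice. We reach a pattern in which $x$ is double, and lose at most a factor $15^{-2}\min(1,z)^2$. There are $3^5$ patterns, so (8) gives the result with $c_1=15^{-2}\,6^{-5}(2\Gamma)^{-10}$. □

### 4.2 A large rank makes staircasing likely

**Theorem 4** *Let $g$ be a polygonal norm satisfying (7), let $\delta>0$, and let $Y$ be uniform in $\mathcal A'$. There exists $c>0$, depending only on $\Gamma$ and $\delta$, such that*

$$\mathbb P\big(\#I_2(u(Y))<cN^2\ \big|\ \mathrm{rk}(u(Y))=K\big)\le e^{-cN^2}$$

*for all $N\ge1/c$, all $\lambda>0$ and all integers $K$ with $\delta N^2\le K\le N^2-1$.*

*Proof.* By (3), it suffices to bound the probability of having few double pixels given $\#S=k$, for $\delta n/2\le k\le n-1$.

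The range is a ball, so the last factor in (2) depends only on $\#S$. Given $\#S=k$, the law of $S$ is therefore $\mathbb Q_z(\cdot\mid\#S=k)$, for any $z>0$.

Let $v_k=\sum_{\#S=k}\mathrm{vol}(S)$. The numbers $2^kv_k$ are the intrinsic volumes of $Z$ (see [11]), and intrinsic volumes form a log-concave sequence [27]. We choose $z=v_{k-1}/v_k$. Then $z^jv_j$ is maximal at $j=k$, so

$$\mathbb Q_z(\#S=k)\ge1/n .$$

The sum of the norms of all the rows is at most $4\Gamma n$. Thus $kv_k\le4\Gamma n\,v_{k-1}$, and $z\ge\delta/(8\Gamma)$.

Choose $\lfloor(N-1)/3\rfloor^2$ disjoint $3\times3$ blocks in $\{1,\dots,N-1\}^2$. If $x$ is the centre of a block, then $\Lambda_x$ is contained in that block. By Proposition 5, the number of double centres under $\mathbb Q_z$ dominates a binomial variable with success probability $c_1\min(1,\delta/(8\Gamma))^2$.

Chernoff's bound shows that this number is less than $c'n$ with probability at most $e^{-c'n}$, where $c'=c'(\Gamma,\delta)>0$. Conditioning on $\#S=k$ costs at most a factor $n$, and double pixels belong to $I_2$. □

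The constant does not depend on the number of sides of the polygon. This allows us to reach all norms.

**Theorem 5** *Let $g$ be any norm satisfying (7), let $\lambda_0>0$, and let $Y$ be uniform in $\mathcal A'$. There exists $c>0$, depending only on $\Gamma$ and $\lambda_0$, such that for all $N\ge1/c$ and $\lambda\ge\lambda_0$,*

$$\mathbb P\big(\#I_2(u(Y))<cN^2\big)\le e^{-cN^2}.$$

*Proof.* Suppose first that $g$ is polygonal, and set $\delta=\min(1/40,\lambda_0/12)$. By Theorem 4, it is enough to show that $\#S\le\delta n$ is exponentially unlikely. According to (2),

$$p_k=\mathbb P(\#S=k)\ \propto\ (2\lambda)^k\,v_k\,\omega_{n-k},$$

where $\omega_j$ is the volume of the $j$-dimensional ball of radius $N$.

Let $k+1\le2\delta n$. The gradient at a given pixel shares a variable with the gradients of at most seven pixels, itself included. So, for large $N$ and $\#S=k$, at least $n/2$ pixels of $\{1,\dots,N-1\}^2$ have all their rows orthogonal to $S$. The norms of the rows at each such pixel add up to at least one. It follows that $(k+1)v_{k+1}\ge nv_k/2$.

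We also have $\omega_{j-1}/\omega_j\ge\sqrt{j/(2\pi n)}\ge1/3$ for $j=n-k$. Hence

$$\frac{p_{k+1}}{p_k}\ge\frac{\lambda n}{3(k+1)}\ge2,$$

and $\mathbb P(\#S\le\delta n)\le2^{2-\delta n}$.

For a general $g$, choose polygonal norms $g_\ell\ge g$ which converge to $g$ and satisfy (7) with $2\Gamma$. Fix $N$ and $\lambda$. The solutions $u_\ell(y)$ converge to $u(y)$. The bodies $\mathcal A'_\ell$ contain $\mathcal A'$, and their volumes converge to its volume.

A nonzero gradient of $u(y)$ is also nonzero for $u_\ell(y)$ when $\ell$ is large. So $\#I_2(u(y))<cN^2$ implies $\#I_2(u_\ell(y))<cN^2$ for all large $\ell$. Fatou's lemma then transfers the polygonal bound to $g$. □

### 4.3 Remark

Theorem 1 holds, with the same proof, when the edges carry positive weights and $\Delta$ is the weighted Laplacian. It therefore gives the exact law of the flat zones for the hexagonal norms

$$g(v)=\alpha_1|v_1|+\alpha_2|v_2|+\alpha_3|v_1-v_2| ,$$

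whose total variation is that of a weighted triangular grid.

For a general norm, and in particular the Euclidean one, Theorem 5 only provides a positive proportion of flat pixels. We have not determined whether this proportion tends to one as $\lambda\to\infty$, nor whether the exponent $3/8$ has a counterpart in that setting.
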